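\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}

\title{A Reset Unknown Input Observer That Is Stable under Arbitrary Reset Timing and Cancels the Observable Error with the Fewest Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the convergence theorem for the Reset Unknown Input Observer (R-UIO) of Hosseini et al., without changing the structure of the observer. Consider a linear system with $p$ independent noise-free outputs that admits a conventional unknown input observer, and let $d$ be its order minus the dimension of its zero dynamics. For almost every stabilizing observer gain, one constant reset matrix is shown to have two properties at once. First, under every reset law whose instants do not accumulate, the error decays exponentially and a weighted $L_2$ norm of it never exceeds that of the conventional observer. Second, $\lceil d/p\rceil$ resets at a suitable period cancel the whole error outside the zero dynamics, so the estimate becomes exact if there are no invariant zeros. The period may be large for a given gain, and it can be prescribed if the gain is designed too. No predetermined schedule can use fewer resets. For laws that know the full error and $d\ge2$, the least number that works for almost every initial error is $\lceil (d-1)/p\rceil$. Two examples are solved in closed form.
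\end{abstract}

\section{Introduction}

An Unknown Input Observer (UIO) estimates the state of a system in such a way that an unmeasured input has no effect on the estimation error. For linear systems, its existence is characterized by a rank condition and by the stability of the invariant zeros \cite{hautus,darouach}. The conventional UIO converges only asymptotically. Exact estimation in finite time can be obtained by combining two observers with a delay \cite{engel}. This construction was extended to unknown inputs in \cite{raff06}, and its order was reduced to twice the number of unmeasured states in \cite{lv}. A time-dependent change of coordinates is used for the same purpose, for systems with known inputs, in \cite{pin}.

Resets offer another way of shaping a transient. They go back to Clegg \cite{clegg}, and their quadratic stability theory is developed in \cite{beker}. Reset observers for multivariable systems appear in \cite{paesa}, and a bank of observers with resets is used in \cite{petri} to improve an output-based cost. Hosseini, Khayatian, Karimaghaee, Fiacchini and Dav\'o \cite{source} introduced the Reset UIO (R-UIO), which was later extended to nonlinear systems and fault estimation \cite{hosseini20}. Theorem~1 of \cite{source} gives asymptotic convergence when three matrix inequalities hold and resets are triggered by the unmeasured error. Theorems~2 and~3 of \cite{source} replace that error by trajectories issued from the vertices of a known polytope, and add a decrease test before each reset. The reduction of the $L_2$ norm and of the settling time is supported there by simulation. Three less conservative reset laws are proposed without proof, and stability for such laws is left open.

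Two kinds of reset gain bear on these questions. The first projects the error orthogonally in the metric of a Lyapunov function. Kant \cite{kant} recently used it with a residual-triggered law, and his Lyapunov computation applies to any reset instants, but it does not give finite-time convergence. The second is a deadbeat gain. Raff and Allg\"ower \cite{raff08} showed that finitely many output-based updates make a Luenberger observer exact, and Tuna \cite{tuna} constructs discrete-time deadbeat gains from a chain of subspaces. A deadbeat gain is tuned to one timing and can destabilize the observer under another. To our knowledge, no general result provides one gain of both kinds.

In this paper such a gain is constructed for the R-UIO, under the existence conditions of the conventional UIO alone. Let $p$ be the number of independent outputs and $d$ the order of the system minus the dimension of its zero dynamics. For almost every stabilizing observer gain, Theorem~\ref{th:given} gives a constant reset matrix that is exponentially stabilizing under every non-accumulating reset law, never increases a weighted $L_2$ norm of the error, and removes the error outside the zero dynamics after $\lceil d/p\rceil$ resets at a suitable, possibly large, period. No state measurement, bound on the initial error or feasibility hypothesis is needed. Theorem~\ref{th:prescribed} makes the period arbitrary by designing the observer gain as well. Theorem~\ref{th:min} determines the least possible number of resets, both for predetermined and for error-dependent instants. The number $\lceil d/p\rceil$ can be smaller than the observability index. That sampling can change structural indices is known \cite{hagiwara}; here the observer gain is used to reach the smallest value for every system. The main step is to show that suitably chosen deadbeat gains converge, as the period grows, to a Lyapunov projection. It adapts the classical analysis of subspace iteration \cite{parlett}. A separation of modes over a long interval is also used in \cite{engel,lv}, to prove that a matrix is invertible.

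Section~\ref{sec:cuio} recalls the conventional UIO. Section~\ref{sec:ruio} contains the results on the R-UIO and their proofs. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Conventional UIO (C-UIO)}\label{sec:cuio}

The system under study is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Dv,\qquad y=Cx,
\end{equation}
with state $x\in\R^n$, known input $u$, unknown input $v\in\R^m$ and output $y\in\R^p$. Redundant inputs and outputs are removed, so that $\rank D=m$ and $\rank C=p$.

\begin{assumption}\label{as}
$\rank(CD)=m$, and the invariant zeros of $(A,D,C)$ have negative real parts.
\end{assumption}

This assumption is necessary and sufficient for the existence of a convergent C-UIO \cite{hautus,darouach}. The C-UIO is
\begin{equation}\label{eq:cuio}
\dot Z=NZ+Gu+Ly,\qquad \hat x=Z-Ey,
\end{equation}
where
\begin{gather*}
M=I+EC,\quad N=MA-KC,\quad G=MB,\quad L=K(I+CE)-MAE,\\
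E=-D(CD)^\dagger+Y\Gamma,\qquad \Gamma=I-(CD)(CD)^\dagger,
\end{gather*}
and $\dagger$ denotes the Moore--Penrose inverse. Since $MD=0$ and $NM+LC=MA$, the error $e=\hat x-x$ satisfies $\dot e=Ne$.

Throughout, $Y$ is any fixed matrix such that
\begin{equation}\label{eq:Y}
\rank E=p\qquad\text{and}\qquad I+Y\Gamma C\ \text{is invertible}.
\end{equation}
The choice $Y=C^\dagger$ always works, because then $CE=2\Gamma-I$ is invertible and $Y\Gamma C$ is idempotent.

Let $\cN$ be the largest subspace of $\ker C$ such that $A\cN\subset\cN+\im D$. It carries the zero dynamics. One has $M=(I+Y\Gamma C)M_0$ with $M_0=I-D(CD)^\dagger C$. Both factors are the identity on $\ker C$, the first is invertible, and the second is a projection with kernel $\im D$. Hence a real or complex subspace $\cX\subset\ker C$ is $MA$-invariant if and only if $A\cX\subset\cX+\im D$. It follows that $\cN$ is the unobservable subspace of $(C,MA)$, and that the eigenvalues of $MA$ on $\cN$ are the invariant zeros. In particular, $\cN=\{0\}$ exactly when there are no invariant zeros. Put
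\begin{equation}\label{eq:r}
d=n-\dim\cN,\qquad r=\lceil d/p\rceil,\qquad q=d-(r-1)p\in\{1,\dots,p\}.
\end{equation}
In coordinates $e=(e_z,e_o)$ in which $\cN=\{e_o=0\}$, and with $K=\col(K_z,K_o)$,
\begin{equation}\label{eq:kalman}
N=\begin{bmatrix}A_z&*\\0&N_o\end{bmatrix},\qquad N_o=A_o-K_oC_o,\qquad C=\begin{bmatrix}0&C_o\end{bmatrix}.
\end{equation}
Here $A_z$ is Hurwitz and independent of $K$, and $(C_o,A_o)$ is an observable pair of order $d$ with $\rank C_o=p$.

The following dual form of Brunovsk\'y's theorem \cite{brunovsky} will be used. Let $(\tilde C,\tilde N)$ be a pair of the same size as $(C_o,A_o)$, and suppose that for every $j\ge1$ the matrix $\col(\tilde C,\tilde C\tilde N,\dots,\tilde C\tilde N^{j-1})$ has the same rank as the corresponding matrix of $(C_o,A_o)$. Then there are $K_o$ and invertible $T,S$ such that
\begin{equation}\label{eq:brun}
A_o-K_oC_o=T\tilde NT^{-1},\qquad C_oT=S\tilde C.
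\end{equation}
These ranks are unchanged by output injection. They equal $\sum_{i=1}^p\min(j,\nu_i)$, where $1\le\nu_1\le\dots\le\nu_p$ are the observability indices of $(C_o,A_o)$, whose sum is $d$.

\section{Reset UIO (R-UIO)}\label{sec:ruio}

The R-UIO of \cite{source} follows \eqref{eq:cuio} between resets, and at a reset it applies
\begin{equation}\label{eq:reset}
Z^+=(M-A_REC)Z-(I-A_R)MEy .
\end{equation}
Since $ME=E(I+CE)$, this reads $Z^+-Z=(I-A_R)E(C\hat x-y)$. The error therefore obeys
\begin{equation}\label{eq:err}
\dot e=Ne,\qquad e^+=He,\qquad H=I-JC,\quad J=(A_R-I)E .
\end{equation}
By \eqref{eq:Y}, every $J\in\R^{n\times p}$ is obtained by taking $A_R=I+JE^\dagger$. On $\cN$ one has $H=I$, and the flow is given by $A_z$. Thus no design can act on an error in $\cN$, and the aim of the resets is to bring the error into $\cN$.

A \emph{reset law} is any rule that produces, along each solution, a finite or unbounded sequence of instants $0\le t_1<t_2<\cdots$. It may depend on time, on measurements or on the state. Solutions are taken right-continuous, and $e_0$ is the error before a possible reset at $t=0$.

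\subsection{R-UIO with an arbitrary reset law}

Let $\alpha>0$ and $P=P^T>0$ satisfy
\begin{equation}\label{eq:lmi}
N^TP+PN+2\alpha P<0,
\end{equation}
and choose
\begin{equation}\label{eq:AR}
A_R=I+P^{-1}C^T(CP^{-1}C^T)^{-1}E^\dagger .
\end{equation}
Then $H$ is the $P$-orthogonal projection onto $\ker C$. The next lemma rests on the same computation as \cite[Theorem~1]{kant} and is not claimed as new.

\begin{lemma}\label{lem:safe}
Let \eqref{eq:lmi} and \eqref{eq:AR} hold. Put $V(e)=e^TPe$ and $Q=-(N^TP+PN)$, and let $e_c(t)=\exp(Nt)e_0$ be the error of the C-UIO. For every reset law and every $e_0$,
\begin{align}
V(e(t))&\le\exp(-2\alpha t)\,V(e_0)\qquad(t\ge0),\label{eq:decay}\\
\int_0^\infty e^TQe\,dt&=\int_0^\infty e_c^TQe_c\,dt-\sum_k\rho_k^T(CP^{-1}C^T)^{-1}\rho_k,\qquad \rho_k=Ce(t_k^-).\label{eq:cost}
\end{align}
\end{lemma}

\begin{proof}
During flows, $\dot V=-e^TQe\le-2\alpha V$. Since $H^TPH=P-C^T(CP^{-1}C^T)^{-1}C$, the $k$th reset lowers $V$ by the $k$th term of the sum. This gives \eqref{eq:decay}, so $V(e(t))\to0$. Adding all the decrements of $V$ and using $V(e_0)=\int_0^\infty e_c^TQe_c\,dt$ gives \eqref{eq:cost}.
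\end{proof}

A standard scaling fact will also be needed.

\begin{lemma}\label{lem:block}
Suppose that $N$ is block upper triangular and that each diagonal block $N_l$ satisfies \eqref{eq:lmi} with a matrix $P_l>0$. Then $N$ satisfies \eqref{eq:lmi} with $P=\diag(\varepsilon_lP_l)$ for some $\varepsilon_l>0$.
\end{lemma}

\begin{proof}
For two blocks, take $P=\diag(\varepsilon P_1,P_2)$. The first diagonal block of the left side of \eqref{eq:lmi} is negative definite, and its Schur complement is $N_2^TP_2+P_2N_2+2\alpha P_2+O(\varepsilon)$. The general case follows by induction.
\end{proof}

\noindent\textbf{Illustrative example.} A deadbeat reset need not have the properties of Lemma~\ref{lem:safe}. Let
\[
N=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
The only constant gain for which two resets $h$ apart cancel every error is $J=(1,1/h)^T$. If this gain is applied with period $\tau$, the error after a reset is multiplied by $\exp(-\tau)(1-\tau/h)$ in each period. For $h=0.1$ and $\tau=1$ this factor is about $-3.3$, and the observer diverges although $N$ is Hurwitz.

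\subsection{R-UIO with a given observer gain}

The main result states that $P$ can be chosen so that the reset matrix \eqref{eq:AR} is also deadbeat.

\begin{theorem}\label{th:given}
Let Assumption~\ref{as} and \eqref{eq:Y} hold. For every $K\in\R^{n\times p}$ outside a set of Lebesgue measure zero, and every $\alpha>0$ such that $N+\alpha I$ is Hurwitz, there are arbitrarily large $h>0$ with the following property. There is $P>0$ satisfying \eqref{eq:lmi} such that the R-UIO \eqref{eq:cuio}, \eqref{eq:reset} with the constant matrix \eqref{eq:AR} satisfies, for every initial error and every unknown input:
\begin{enumerate}
\item[(i)] under every reset law, the exponential bound \eqref{eq:decay} and the cost identity \eqref{eq:cost} hold;
\item[(ii)] if $r=\lceil d/p\rceil$ consecutive resets are spaced by $h$, then $e(t)\in\cN$ from the last of them on, whatever the earlier and later reset instants. In particular, if there are no invariant zeros, then $\hat x=x$ after $\lceil n/p\rceil$ such resets.
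\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--5 concern only the observable block of \eqref{eq:kalman}. In these steps $C$ and $N$ stand for $C_o$ and $N_o$, and the state space is $\R^d$. Let $s_1,\dots,s_d$ be the eigenvalues of $N$ and $v_1,\dots,v_d$ corresponding eigenvectors.

\medskip\noindent\emph{Step 1: the exceptional set.} We show that the following hold for almost every $K_o$, and hence for almost every $K$:
\begin{enumerate}
\item[(G1)] the eigenvalues are simple, and two of them have the same real part only if they are conjugate;
\item[(G2)] the positive imaginary parts of the eigenvalues are linearly independent over $\mathbb Q$;
\item[(G3)] any $p$ of the vectors $Cv_1,\dots,Cv_d$ are linearly independent over $\CC$.
\end{enumerate}
For each number of conjugate pairs, parametrize the real monic polynomials of degree $d$ by their real roots and by the real and imaginary parts of the pairs. A violation of (G1) or (G2) confines the parameters to countably many hyperplanes, so the offending polynomials form a null set. The map from $K_o$ to the characteristic polynomial is polynomial, and it is onto by pole placement. By Sard's theorem it has a regular point, so it is a submersion outside a proper algebraic set. The preimage of a null set is therefore null. This settles (G1) and (G2).

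For (G3), define on the exterior power $\Lambda^p\R^d$ the operator and the linear form
\begin{align*}
N^{[p]}(x_1\wedge\dots\wedge x_p)&=\textstyle\sum_l x_1\wedge\dots\wedge Nx_l\wedge\dots\wedge x_p,\\
\kappa(x_1\wedge\dots\wedge x_p)&=\det[Cx_1,\dots,Cx_p].
\end{align*}
The determinant $\Delta(K_o)$ of the observability matrix of $(\kappa,N^{[p]})$ is a polynomial in $K_o$. When the $s_k$ are simple, the products $v_{k_1}\wedge\dots\wedge v_{k_p}$ with $k_1<\dots<k_p$ form an eigenbasis of $N^{[p]}$, with eigenvalues $s_{k_1}+\dots+s_{k_p}$. In that case $\Delta\neq0$ if and only if these sums are distinct and (G3) holds. It thus suffices to find one $K_o$ with $\Delta(K_o)\ne0$.

Let $\tilde N$ be the companion matrix with eigenvalues $\sigma_k=-2^k$, $k=1,\dots,d$, having ones on the superdiagonal and the coefficients in the last row. Put $d_i=\nu_1+\dots+\nu_{i-1}$, and let the $i$th row of $\tilde C$ select coordinate $d_i+1$. For $l<\nu_p$ one has $d_i+1+l\le d$, so the $i$th row of $\tilde C\tilde N^l$ selects coordinate $d_i+1+l$. For $j\le\nu_p$, the rank of $\col(\tilde C,\dots,\tilde C\tilde N^{j-1})$ is therefore the cardinality of $\bigcup_i\{d_i+1,\dots,d_i+j\}$. This equals $\sum_i\min(j,\nu_i)$, which is $d$ for $j=\nu_p$. Hence \eqref{eq:brun} applies. The resulting $N$ has eigenvectors $v_k=T(1,\sigma_k,\dots,\sigma_k^{d-1})^T$, and
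\[
Cv_k=S(\sigma_k^{d_1},\dots,\sigma_k^{d_p})^T .
\]
By Descartes' rule of signs, a nonzero real polynomial with at most $p$ monomials has at most $p-1$ negative roots, so (G3) holds. Distinct subsets of $\{\sigma_k\}$ have distinct sums. Thus $\Delta\not\equiv0$.

From now on (G1)--(G3) are assumed. If $r=1$, then $\ker C=\{0\}$, the projection onto it is zero, and any solution of \eqref{eq:lmi} gives \eqref{eq:nil} below. In Steps 2--5, let $r\ge2$.

\medskip\noindent\emph{Step 2: a deadbeat criterion.} Put $\Phi=\exp(Nh)$. As in \cite{tuna}, define
\[
\cU_0(h)=\R^d,\qquad \cU_{j+1}(h)=\Phi\,\bigl(\cU_j(h)\cap\ker C\bigr).
\]
By induction, $\cU_{j+1}(h)\subset\cU_j(h)$. Suppose that $\cR$ is a complement of $\ker C$ with
\begin{equation}\label{eq:sandwich}
\cU_{r-1}(h)\subset\cR\subset\cU_{r-2}(h),
\end{equation}
and let $H$ be the projection onto $\ker C$ along $\cR$. If $j\le r-2$ and $x\in\cU_j(h)$, then $Hx\in(x+\cR)\cap\ker C\subset\cU_j(h)\cap\ker C$, so $\Phi Hx\in\cU_{j+1}(h)$. Hence $\im(\Phi H)^{r-1}\subset\cU_{r-1}(h)\subset\ker H$, and
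\begin{equation}\label{eq:nil}
H(\Phi H)^{r-1}=0 .
\end{equation}

\medskip\noindent\emph{Step 3: the limits of the subspaces $\cU_j(h)$.} Order the eigenvalues by nonincreasing real part. By (G1), conjugate eigenvalues are adjacent. Take their eigenvectors conjugate, and take the other eigenvectors real. Call an index $i<d$ \emph{split} if $s_{i+1}=\bar s_i$. Set
\[
\xi_i=\begin{cases}a_iv_i+\bar a_iv_{i+1}&\text{if $i$ is split},\\ v_i&\text{otherwise},\end{cases}
\]
with complex numbers $a_i\ne0$ to be chosen. The complex span of $v_1,\dots,v_{i-1},\xi_i$ is invariant under conjugation, so it is the complexification $\cW_i^{\CC}$ of a real subspace $\cW_i$ of dimension $i$. For any choice of the $a_i$,
\[
\{0\}=\cW_0\subset\cW_1\subset\dots\subset\cW_d=\R^d,
\]
and $\cW_i$ is $N$-invariant when $i$ is not split. We require
\begin{equation}\label{eq:trans}
\det[Cv_{i-p+1},\dots,Cv_{i-1},C\xi_i]\neq0\qquad\text{for all } i>p .
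\end{equation}
If $i$ is not split, this follows from (G3). If $i$ is split, the determinant is $a_i\delta_1+\bar a_i\delta_2$ with $\delta_1,\delta_2\ne0$ by (G3), so at most one real line of values of $a_i$ is excluded. Note that \eqref{eq:trans} places no condition on $a_p$.

We claim that, for any $a_i$ satisfying \eqref{eq:trans}, there is a sequence $h\to\infty$ along which
\begin{equation}\label{eq:limit}
\cU_j(h)\to\cW_{d-jp},\qquad j=0,\dots,r-1 .
\end{equation}
Convergence of subspaces means convergence of their Euclidean orthogonal projections.

Fix $j\le r-2$, and put $i=d-jp$, $k=i-p\ge1$ and $\cX=\cW_i\cap\ker C$. By \eqref{eq:trans}, $C$ maps $\cW_i$ onto $\R^p$, so $\dim\cX=k$. Use coordinates in the basis $v_1,\dots,v_d$. The vectors of $\cW_i^{\CC}$ whose first $k$ coordinates vanish form the span of $v_{k+1},\dots,v_{i-1},\xi_i$, on which $C$ is injective by \eqref{eq:trans}. So a vector of $\cX^{\CC}$ is determined by its first $k$ coordinates, and $\cX^{\CC}$ has a unique basis of the form
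\begin{equation}\label{eq:graph}
b_l=v_l+\sum_{\mu>k}\beta_{\mu l}v_\mu,\qquad l=1,\dots,k .
\end{equation}
Suppose that $k$ is split, and write $\beta=\beta_{k+1,k}$. The vector $b_k$ spans $\cX^{\CC}\cap\spn(v_k,\dots,v_d)$, which is invariant under conjugation. Thus $\bar b_k=\bar\beta v_k+v_{k+1}+\cdots$ is a multiple of $b_k=v_k+\beta v_{k+1}+\cdots$, which forces $|\beta|=1$. In this case we impose on the sequence the condition
\begin{equation}\label{eq:phase}
\exp\bigl((\bar s_k-s_k)h\bigr)\to\frac{\bar a_k}{a_k\beta}.
\end{equation}
The right side has modulus one and does not depend on $h$. Different values of $j$ lead to different conjugate pairs. By (G2) and Kronecker's density theorem, one sequence $h\to\infty$ satisfies all the conditions \eqref{eq:phase}.

Along this sequence, \eqref{eq:limit} is proved by induction, the case $j=0$ being trivial. Suppose that $\cU_j(h)\to\cW_i$. Since $C$ maps $\cW_i$ onto $\R^p$, it follows that $\cU_j(h)\cap\ker C\to\cX$. For large $h$ the complexification of this intersection therefore has a basis \eqref{eq:graph} with coefficients $\beta_{\mu l}(h)\to\beta_{\mu l}$. Applying $\Phi$ and rescaling, $\cU_{j+1}(h)^{\CC}$ has the basis
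\[
v_l+\sum_{\mu>k}\beta_{\mu l}(h)\exp\bigl((s_\mu-s_l)h\bigr)v_\mu,\qquad l=1,\dots,k .
\]
By (G1) all these exponentials tend to zero, except the one with $(\mu,l)=(k+1,k)$ when $k$ is split. In that case the last basis vector tends to $\xi_k/a_k$ by \eqref{eq:phase}. In both cases $\cU_{j+1}(h)\to\cW_k$, which proves \eqref{eq:limit}.

\medskip\noindent\emph{Step 4: a Lyapunov matrix for the limit.} We show that, with a suitable $a_p$ when $p$ is split, there is $P_*>0$ satisfying \eqref{eq:lmi} for which $\cW_p$ is the $P_*$-orthogonal complement of $\ker C$.

If $p$ is not split, then $\R^d=\cW_p\oplus\ker C$ by (G3), and $N$ is block upper triangular in this decomposition. The eigenvalues of both diagonal blocks have real parts below $-\alpha$, so Lemma~\ref{lem:block} gives $P_*$.

If $p$ is split, then $\cW_{p-1}$ and $\cW_{p+1}$ are $N$-invariant. By (G3), $\cW_{p+1}\cap\ker C$ is a line $\R\eta$ with $\eta\notin\cW_{p-1}$. On the plane $\cW_{p+1}/\cW_{p-1}$, the map induced by $N$ has eigenvalues $s_p,\bar s_p$. Give this plane an inner product in which that map is $(\operatorname{Re}s_p)I$ plus a skew-symmetric map. This inner product satisfies \eqref{eq:lmi} because $\operatorname{Re}s_p<-\alpha$. Choose $a_p$ so that the classes of $\xi_p$ and $\eta$ are orthogonal, and write $\ker C=\R\eta\oplus\mathcal Z$. Then
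\[
\R^d=\cW_{p-1}\oplus\spn(\xi_p,\eta)\oplus\mathcal Z,
\]
$N$ is block upper triangular in this decomposition, and its middle block is the induced map. Lemma~\ref{lem:block} gives $P_*$ for which $\cW_{p-1}$, $\xi_p$, $\eta$ and $\mathcal Z$ are mutually orthogonal. Since $\cW_p=\cW_{p-1}\oplus\R\xi_p$, this is the required matrix.

\medskip\noindent\emph{Step 5: return to a finite period.} Take the sequence of Step 3 for these $a_i$. By \eqref{eq:limit}, $\cU_{r-1}(h)\to\cW_q$ and $\cU_{r-2}(h)\to\cW_{q+p}$, while $\cW_q\subset\cW_p\subset\cW_{q+p}$. Write $\cW_p=\cW_q\oplus\mathcal Y$, let $\Pi_h$ be the Euclidean orthogonal projection onto $\cU_{r-2}(h)$, and put
\[
\cR_h=\cU_{r-1}(h)+\Pi_h\mathcal Y .
\]
Then $\cR_h$ satisfies \eqref{eq:sandwich} and $\cR_h\to\cW_p$. For large $h$ it is thus a complement of $\ker C$. The projection $H_h$ onto $\ker C$ along $\cR_h$ converges to the $P_*$-orthogonal projection onto $\ker C$. Consequently
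\[
P_h=H_h^TP_*H_h+(I-H_h)^TP_*(I-H_h)\to P_* .
\]
The matrix $P_h$ is positive definite and makes $\cR_h$ orthogonal to $\ker C$. Since \eqref{eq:lmi} is strict, $P_h$ satisfies it for all large $h$ in the sequence. For these $h$, the $P_h$-orthogonal projection onto $\ker C$ is $H_h$, and it satisfies \eqref{eq:nil}. For later use, Step 2 also gives
\begin{equation}\label{eq:rank}
\rank(\Phi H_h)^{r-1}\le\dim\cU_{r-1}(h)=q .
\end{equation}

\medskip\noindent\emph{Step 6: the full system.} Denote by $P_o$ and $H_o$ the matrices just found for the observable block. Since $A_z+\alpha I$ is Hurwitz, Lemma~\ref{lem:block} and \eqref{eq:kalman} give a solution of \eqref{eq:lmi} of the form $P=\diag(P_z,P_o)$. The $P$-orthogonal projection onto $\ker C$ is $H=\diag(I,H_o)$. Statement (i) is now Lemma~\ref{lem:safe}. By \eqref{eq:nil}, $r$ consecutive resets spaced by $h$ give $e_o=0$, and both the flow and the resets preserve $e_o=0$. This proves (ii).
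\end{proof}

\begin{remark}
With this reset matrix, the four reset laws listed in \cite[Section~4]{source} are all exponentially stabilizing, with or without the decrease test, as long as their instants do not accumulate. Any positive dwell time ensures this, and the bounds do not depend on its value. By \eqref{eq:cost}, one reset with a nonzero residual already makes the cost strictly smaller than that of the C-UIO. The weight $Q>0$ comes from the design and is not prescribed.
\end{remark}

\begin{remark}
Timing errors have a proportional effect on (ii). In the norm defined by $P_o$, both $H_o$ and $\exp(N_ot)$ are nonexpansive, and $\|\exp(N_ot)-\exp(N_oh)\|\le\|N_o\|\,|t-h|$ for $t\ge0$. Comparing with \eqref{eq:nil} factor by factor shows that $r$ consecutive resets with gaps $h_1,\dots,h_{r-1}$ multiply $\|e_o\|$ by at most $\min\{1,\|N_o\|\sum_j|h_j-h|\}$.
\end{remark}

\begin{remark}
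Bounded measurement noise gives a bounded error, uniformly over all reset laws. Let $y=Cx+w$ and $\zeta=Z-Mx$, so that $e=\zeta-Ew$. Then $\dot\zeta=N\zeta+Lw$ and $\zeta^+=H\zeta+J(I+CE)w$. Let $b=0$ before $t_1$, and $b=J(I+CE)w(t_k)$ from $t_k$ until the next reset. Since $HJ=0$, the difference $\zeta-b$ is multiplied by $H$ at resets and flows with matrix $N$ and input $Nb+Lw$. Hence
\[
\|\zeta(t)-b(t)\|_P\le\exp(-\alpha t)\|\zeta_0\|_P+\alpha^{-1}\sup\|Nb+Lw\|_P .
\]
\end{remark}

\subsection{R-UIO with a prescribed reset period}

The illustrative example shows that $h$ cannot be arbitrary when $K$ is fixed. This restriction disappears when $K$ is part of the design.

\begin{theorem}\label{th:prescribed}
Let Assumption~\ref{as} and \eqref{eq:Y} hold. Let $h>0$ be arbitrary, and let $\alpha>0$ be such that every invariant zero has real part below $-\alpha$. Then there are $K$ and $P>0$ satisfying \eqref{eq:lmi} such that the R-UIO with the matrix \eqref{eq:AR} has properties (i) and (ii) of Theorem~\ref{th:given}.
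\end{theorem}

\begin{proof}
The gains for which $N_o$ is Hurwitz form a nonempty open set, so one of them satisfies (G1)--(G3). For this gain, the preceding proof gives a period $h_0$ and a matrix $P_o>0$ such that $N_o^TP_o+P_oN_o<0$ and the $P_o$-orthogonal projection $H_o$ onto $\ker C_o$ satisfies \eqref{eq:nil}. Put
\[
\tilde N=\frac{h_0}{h}N_o-\alpha I .
\]
Then $\tilde N^TP_o+P_o\tilde N+2\alpha P_o<0$. Also $\exp(\tilde Nh)=\exp(-\alpha h)\exp(N_oh_0)$, so \eqref{eq:nil} holds for $\tilde N$, $h$ and $H_o$.

For each $j$, the rows of $C_o,\dots,C_o\tilde N^{j-1}$ span the same space as those of $C_o,\dots,C_oN_o^{j-1}$. Hence \eqref{eq:brun} holds with $\tilde C=C_o$ and a new gain $K_o$, and $T$ maps $\ker C_o$ onto itself. For the new gain, $T^{-T}P_oT^{-1}$ satisfies \eqref{eq:lmi} on the observable block. The corresponding orthogonal projection onto $\ker C_o$ is $TH_oT^{-1}$, and it satisfies \eqref{eq:nil}. Step 6 completes the proof, with any $K_z$.
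\end{proof}

\begin{remark}
The condition on $\alpha$ is necessary for \eqref{eq:lmi}, because the invariant zeros are eigenvalues of $N$. Without invariant zeros, $\alpha$ is arbitrary and resets at $0,h,\dots,(r-1)h$ give the exact state within any prescribed time. The observer has order $n$, constant matrices and no delay line. A small $h$ may require large gains and an ill-conditioned $P$.
\end{remark}

\subsection{R-UIO with the fewest resets}

It remains to see whether fewer resets could suffice. In the lower bounds below, the reset matrix may change from one reset to the next and no stability is required. In (b), the instants may depend on the full error, as they do in Theorem~1 of \cite{source}.

\begin{theorem}\label{th:min}
Let Assumption~\ref{as} and \eqref{eq:Y} hold, and put $r_*=\lceil(d-1)/p\rceil$. In (a) and (b), fix any gain $K$ and any sequence of $k$ reset matrices.
\begin{enumerate}
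\item[(a)] If $k<r$ and the $k$ instants are fixed in advance, the initial errors that are brought into $\cN$ form a proper subspace.
\item[(b)] If $k<r_*$, the initial errors that are brought into $\cN$ by some choice of the $k$ instants form a set of measure zero.
\item[(c)] If $d\ge2$, there are $\alpha>0$, $K$ and a constant $A_R$ with properties (i) and (ii) of Theorem~\ref{th:given} such that almost every initial error is brought into $\cN$ by $r_*$ resets, at instants that may depend on that error.
\end{enumerate}
\end{theorem}

\begin{proof}
The component $e_o$ evolves autonomously, and $e\in\cN$ means $e_o=0$. We therefore work in $\R^d$ and drop the index $o$. The kernel of any $H=I-JC$ lies in $\im J$, so it has dimension at most $p$.

(a) Flows are invertible, so the transition matrix has a kernel of dimension at most $kp<d$.

(b) Say that a set has \emph{size at most $a$} if it is covered by countably many images of $C^1$ maps defined on open subsets of $\R^a$. If $a<d$, such a set is null. For a set $\mathcal A$ of size at most $a$, the set
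\[
\mathcal B(\mathcal A)=\{\exp(-Nt)x:\ t\ge0,\ x\in\mathcal A\}
\]
has size at most $a+1$. We claim that the preimage $H^{-1}(\mathcal B(\mathcal A))$ has size at most $a+p$.

If $\dim\ker H\le p-1$, this follows from $H^{-1}(\mathcal B(\mathcal A))\subset H^\dagger\mathcal B(\mathcal A)+\ker H$. If $\dim\ker H=p$, then $J$ has rank $p$ and $HJ=0$, so $CJ=I$ and $H$ is a projection onto $\ker C$. The preimage is then $(\mathcal B(\mathcal A)\cap\ker C)+\ker H$, and it suffices to show that $\mathcal B(\mathcal A)\cap\ker C$ has size at most $a$.

Let $f(t,x)=C\exp(-Nt)x$, and suppose that $f(t_0,x_0)=0$ with $x_0\ne0$. By observability and analyticity, some component $f_i(\cdot,x_0)$ has a zero of finite order at $t_0$. So, for some $l\ge0$, the point $(t_0,x_0)$ belongs to the set
\[
\{(t,x):\ \partial_t^lf_i(t,x)=0,\ \ \partial_t^{l+1}f_i(t,x)\ne0\}.
\]
By the implicit function theorem, each of these countably many sets is covered by countably many smooth graphs $t=\tau(x)$. Hence, apart from the origin, $\mathcal B(\mathcal A)\cap\ker C$ is covered by the images of $\mathcal A$ under countably many locally defined smooth maps $x\mapsto\exp(-N\tau(x))x$. This proves the claim.

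Starting from $\mathcal A=\{0\}$ and going backwards through the $k$ resets, the errors just before the first reset that can be cancelled form a set of size at most $kp$. The corresponding initial errors form a set of size at most $kp+1$, and $k<r_*$ means $kp+1<d$.

(c) If $q>1$, then $r_*=r$ and Theorem~\ref{th:prescribed} applies. Let $q=1$, so that $r_*=r-1\ge1$. By pole placement, there is a nonempty open set of gains for which $N$ is Hurwitz and has only nonreal eigenvalues, except for one real eigenvalue to the left of all the others when $d$ is odd. Choose such a gain satisfying (G1)--(G3), a small $\alpha>0$, and $h,H$ as in Step 5. By \eqref{eq:rank} and (a), the kernel of $(\Phi H)^{r-1}$ is a hyperplane $\{c^Tx=0\}$. If the first reset takes place when the error is in this hyperplane, then $r-1$ resets spaced by $h$ cancel it. It remains to show that almost every flow trajectory meets the hyperplane.

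The hyperplane contains $\ker H=\im(I-H)$, so $c^TH=c^T$. If $c^Tv_l=0$ for all nonreal $s_l$, then $c^T$ would be a left eigenvector of $N$ for the real eigenvalue. In that case $c^TH(\Phi H)^{r-1}$ would be a nonzero multiple of $c^T$, contrary to \eqref{eq:nil}. Hence the first index $l$ with $c^Tv_l\ne0$ belongs to a nonreal pair. For almost every $e_0$, all the coordinates of $e_0$ in the eigenbasis are nonzero. By (G1), this pair then dominates $c^T\exp(Nt)e_0$ as $t\to\infty$, so this function changes sign.
\end{proof}

\section{Examples}\label{sec:ex}

Both designs below are verified by direct computation. They show that large periods and gains are not always needed.

\medskip\noindent\textbf{Example 1.} The system of \cite[Section~4]{source}, with all entries of $Y$ equal to one as in that paper, has
\[
A=\begin{bmatrix}-1&1&0\\-1&0&0\\0&-1&-1\end{bmatrix},\quad
C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\quad
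D=\begin{bmatrix}-1\\0\\0\end{bmatrix},\quad
E=\begin{bmatrix}-1&1\\0&1\\0&1\end{bmatrix}.
\]
Condition \eqref{eq:Y} holds, $d=3$ and $r=2$. Take
\[
K=\begin{bmatrix}1&-1\\-2&-3\\0&-1\end{bmatrix},\quad
A_R=\begin{bmatrix}0&1&0\\0&1&0\\0&1&1\end{bmatrix},\quad\text{so that}\quad
N=\begin{bmatrix}-1&-1&0\\1&-1&2\\0&-2&-1\end{bmatrix}
\]
and $H=\diag(0,1,0)$. This is the same $H$ as \eqref{eq:AR} gives for $P=I$. Since $N+I$ is skew-symmetric, $Q=2I$. Thus, under every reset law, $\|e(t)\|\le\exp(-t)\|e_0\|$ and the unweighted $L_2$ norm is at most that of the C-UIO with the same gain.

The $(2,2)$ entry of $\exp(Nt)$ is $\exp(-t)\cos(\sqrt5\,t)$. Two resets at $0$ and $h=\pi/(2\sqrt5)\approx0.70$ therefore make the estimate exact. With $e_{0,2}$ the second component of $e_0$,
\[
\int_0^\infty\|e\|^2dt=\tfrac12\bigl(1-\exp(-2h)\bigr)e_{0,2}^2,\qquad
\int_0^\infty\|e_c\|^2dt=\tfrac12\|e_0\|^2 .
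\]
For comparison, \cite{source} reports $2\%$ settling times between $3.07$ and $4.23$ for its four reset laws, with a different gain $K$ obtained by the LQR method.

\medskip\noindent\textbf{Example 2.} Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=x_4$, $\dot x_4=v$ and $y=(x_1,x_4)$. With $Y=C^T$ one has $M=\diag(2,1,1,0)$. The observability index of $(C,MA)$ is $3$, whereas $r=2$. Take
\[
K=\begin{bmatrix}3&1\\5&1\\4&3\\-3&1\end{bmatrix},\qquad
A_R=\begin{bmatrix}2&0&0&0\\1&1&0&0\\2&0&1&0\\0&0&0&0\end{bmatrix}.
\]
In the coordinates $z=(e_4,\ e_1,\ e_2-e_1,\ e_3-e_2-e_1)$, the error dynamics are
\[
\dot z=(\Omega-I)z,\qquad z^+=\diag(0,0,1,1)\,z,\qquad
\Omega=\begin{bmatrix}0&3&0&0\\-1&0&2&0\\0&-2&0&1\\0&0&-3&0\end{bmatrix}.
\]
The function $V=z_1^2+3z_2^2+3z_3^2+z_4^2$ satisfies $\dot V=-2V$ and does not increase at resets. The matrix $\Omega$ governs the vector $(a^3,a^2b,ab^2,b^3)$ when $\dot a=b$ and $\dot b=-a$. Hence $\exp(\Omega\pi/2)z=(z_4,-z_3,z_2,-z_1)$, and two resets $\pi/2$ apart cancel every error.

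This system also shows that Theorem~\ref{th:given} needs an exceptional set. If two resets cancel every error, both reset maps have kernels of dimension two and are thus projections onto $\ker C$. Then $C\Phi$ must be injective on $\ker C$. This fails whenever $K_{41}=0$, because $e_4$ then stays zero after the first reset.

\section{Conclusion}\label{sec:concl}

Whenever a C-UIO exists, almost every stabilizing gain admits a constant reset matrix that is exponentially stabilizing under all non-accumulating reset laws, never increases a weighted $L_2$ cost, and cancels the error outside the zero dynamics in $\lceil d/p\rceil$ suitably spaced resets. The spacing can be prescribed by designing the gain. This number of resets is optimal for predetermined instants, and knowledge of the full error saves at most one. Two questions are not settled here: the shortest period available for a given gain, and the weights $Q$ that are compatible with exact cancellation.

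\end{document}
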